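\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\epsilon}

\title{How Many Gaussians Does a Multiplicative Filter Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiplicative filter stores the belief as a short weighted sum of functions and aims to stay within a factor $1\pm\eps$ of the Bayes filter at every state and every time. We determine how long the sum must be. For a general function class, repeated multiplication can be sampled with polynomially many terms if and only if the ratios of the functions have finite co-VC-dimension. For Gaussians in fixed dimension $d$, we show that $T^d$ terms, up to logarithmic factors, are necessary and sufficient over $T$ steps in two settings: all linear systems whose noise is a mixture of translates of one Gaussian, and arbitrary Gaussian sums under deterministic dynamics. The upper bound holds for every observation sequence, needs no stability or mixing, and is polylogarithmic in $1/\eps$. If the mixture labels follow an arbitrary $m$-state Markov chain, the exponent becomes $O(d\log m)$, which is tight for $m\ge\ln^2T$. With both process noise and unequal covariances, $2^T$ terms can be necessary in dimension two.
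\end{abstract}

\section{Introduction}

The Bayes filter alternates multiplication and marginalization. Gaussian functions are closed under both, so a model built from sums of Gaussians has a belief that is again such a sum. With $m$ terms per step, however, $T$ steps produce about $m^T$ terms. A practical filter discards almost all of them, and the basic question is how many it must keep.

Su, Lee and Zhang (2020) proposed to discard terms by sampling. They set a strong target: relative error $\eps$ at all states and all times. This target is natural when nothing is assumed about mixing or about the data. A Bayes update never widens the range of the ratio of two unnormalized beliefs, whereas one surprising observation can make a small additive error large. Their sample bound is roughly $(T/\eps)^2DM/B$, where $D$ is a co-VC-dimension, $M$ bounds the functions from above and $B$ bounds their integrals from below. For Gaussians on all of $\R^d$, no bound of this form can hold in general. Section~\ref{sec:loc} gives a planar model in which these quantities are constants and $2^T$ terms are necessary.

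In this paper we identify broad settings in which the target can be met, and find its cost. We first treat multiplication in an arbitrary function class and give a necessary and sufficient condition for polynomial size. We then prove our main result, Theorem~\ref{thm:main}: a Gaussian filter with $T^d$ terms, up to logarithms, whose size depends neither on the system matrices nor on the observations. A matching lower bound holds for all Gaussian sums, however they are computed. Finally we show what changes with dependent labels and with unequal covariances. Table~\ref{tab} lists the Gaussian results.

\begin{table}[h]
\centering
\begin{tabular}{||l c c||}
\hline
Model & Terms & Theorem\\
\hline\hline
Deterministic dynamics, any Gaussian sums & $\tilde\Theta(T^d)$ & \ref{thm:main}, \ref{thm:lower}\\
Any linear system, location-mixture noise & $\tilde\Theta(T^d)$ & \ref{thm:main}, \ref{thm:lower}\\
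The same with Markov labels, $m\ge\ln^2T$ & $T^{\Theta(d\log m)}$ & \ref{thm:markov}\\
Gaussian transition, any observation sums, $d=2$ & $2^{\Theta(T)}$ & \ref{thm:unequal}\\
\hline
\end{tabular}
\caption{Worst-case size for relative error $\eps$ on all of $\R^d$. Parameters not shown are fixed.}
\label{tab}
\end{table}

The main proof has three parts. The state space, although unbounded, splits into about $T^d$ cells, on each of which all terms that matter are nearly proportional. Marginalization couples the labels of different steps, but the total coupling is $O(T\log T)$ for every linear system. Lastly, sampling that preserves a few moments in each cell makes the error per step exponentially small.

\section{Background}

Fix the observations $z_1,\dots,z_T$ and the controls $u_t$. They are arbitrary and need not come from the model. All probabilities in our guarantees refer to the filter's own randomness. Throughout, $T\ge1$, $n=T+1$ and $\eps,\delta\in(0,1)$. The letter $C$ denotes absolute constants, and all sums have nonnegative weights.

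The prior has at most $m$ terms, and each update splits a term into at most $m$ terms. The unnormalized belief at time $t$ is therefore
\[
g_t=\sum_\sigma f_\sigma,\qquad \sigma=(\sigma_0,\dots,\sigma_t)\in\{1,\dots,m\}^{t+1}.
\]
We call $\sigma_s$ a \emph{label}, and omit strings of zero weight. The terms are positive and integrable. Prediction followed by correction is a positive linear operator $\Psi_t$ with $\Psi_tf_\sigma=\sum_jf_{\sigma j}$.

A \emph{sampling filter of size $K$} maintains $\hat g_t=\sum_\sigma a_\sigma f_\sigma$ with at most $K$ nonzero coefficients. At each step it applies $\Psi_t$, discards some terms and reweights the rest. Write $bel_t$ and $\widehat{bel}_t$ for the normalizations of $g_t$ and $\hat g_t$. The filter is \emph{$(\eps,\delta)$-accurate} if, with probability at least $1-\delta$,
\[
(1-\eps)\,bel_t(x)\le\widehat{bel}_t(x)\le(1+\eps)\,bel_t(x)\qquad\text{for all $x$ and all $t\le T$.}
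\]
Our filter is Algorithm~\ref{alg}. Its ingredients are defined in Section~\ref{sec:general}.

\begin{algorithm}
\caption{One step of the balanced filter}\label{alg}
\begin{algorithmic}[1]
\State Expand $\tilde g_t=\Psi_t\hat g_{t-1}=\sum_\sigma\tilde a_\sigma f_\sigma$ (at $t=0$, take $\tilde g_0=g_0$)
\State For each term present, compute a surrogate $p_\sigma$ from (\ref{eq:taylor})
\State Draw sparse $a$ by Lemma~\ref{lem:bal}, preserving $\sum_\sigma\tilde a_\sigma p_\sigma$
\State \textbf{return} $\hat g_t=\sum_\sigma a_\sigma f_\sigma$
\end{algorithmic}
\end{algorithm}

\subsection{Related Works}

Gaussian sum filters go back to Sorenson and Alspach (1971). Their size is controlled by merging (Runnalls, 2007) or by sampling (Chen and Liu, 2000; Tsampourakis and Elvira, 2026). Chopin, Del Moral and Rubenthaler (2011) prove time-uniform additive bounds for the mixture Kalman filter under mixing and boundedness assumptions. Ma, Wu and Yang (2024) find the number of components needed to approximate a single univariate mixture in $f$-divergence, under support or tail conditions. Lerner and Parr (2001) prove hardness of inference in hybrid Gaussian networks by encoding subset sums. Our exponential example uses the same mechanism.

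Relative approximation of a sum of functions is the subject of sensitivity sampling (Langberg and Schulman, 2010; Feldman, Schmidt and Sohler, 2020), whose cost is proportional to $\eps^{-2}$. For a product of two-term location mixtures, the total sensitivity is the Shtarkov sum of logistic regression. This is known to be $T^{O(d)}$ even with unbounded weights (Drmota et al., 2024). Together these results give a polynomial bound in that static case. We know of no earlier subexponential bound for the guarantee above that covers general linear dynamics with process noise.

The framework we study is that of Su et al.\ (2020), who build on Wrigley, Lee and Ye (2017). Our sampling step is the flight phase of the cube method (Deville and Till\'e, 2004). Its deterministic relative, recombination of local moments, is due to Litterer and Lyons (2012) and was used for filtering by Lee and Lyons (2016). Our cell count follows the packing argument of Dudley (1978). Section~\ref{sec:markov} draws on parametric shortest paths. The halving recursion is from Gusfield (1980), and the graph in the lower bound is a version of the construction of Carstensen (1983) and Mulmuley and Shah (2001).

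\section{Theoretical Analysis: General Case}\label{sec:general}

In this section the state space $\mathcal X$ is arbitrary. We first reduce filtering to a property of the exact beliefs, and then establish that property for products.

\begin{definition}[Rank]
A sum $g=\sum_\sigma f_\sigma$ has \emph{$(\eta,\gamma)$-rank} at most $K$ if there are functions $p_\sigma$ in a linear space of dimension $K$, and numbers $r_\sigma\ge0$ with $\sum_\sigma r_\sigma\le\gamma$, such that $|f_\sigma-p_\sigma|\le\eta f_\sigma+r_\sigma g$ everywhere.
\end{definition}

\begin{definition}[co-VC-dimension and index]
A \emph{test} for a function class $\mathcal H$ is a condition $h(x)\ge c$ with $h\in\mathcal H$ and $c\in\R$. The \emph{co-VC-dimension} is the largest $r$ such that some $r$ tests take all $2^r$ joint outcomes as $x$ varies. The class has \emph{index} $D\ge1$ if any $r\ge D$ tests take at most $(16er/D)^D$ joint outcomes.
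\end{definition}

By Sauer's lemma, a class of co-VC-dimension at most $D$ has index $D$. Polynomials of degree at most two on $\R^d$, which we call quadratics, have index $d$. This is Warren's bound on sign patterns (see Goldberg and Jerrum, 1995).

\begin{lemma}[Balanced sampling]\label{lem:bal}
Let finitely many $p_\sigma$ lie in a space of dimension $K$, and let $\tilde a\ge0$. There is a random $a\ge0$ with at most $K+1$ nonzero entries such that $\E a=\tilde a$ and $\sum a_\sigma p_\sigma=\sum\tilde a_\sigma p_\sigma$.
\end{lemma}
\begin{proof}
Start from $a=\tilde a$. While the support has more than $K+1$ elements, choose $v\ne0$ supported on it with $\sum v_\sigma p_\sigma=0$ and $\sum v_\sigma=0$. Since $v$ has entries of both signs, there are largest $\alpha,\beta>0$ with $a+\alpha v\ge0$ and $a-\beta v\ge0$. Move to the first vector with probability $\beta/(\alpha+\beta)$, and otherwise to the second. This preserves the mean and shrinks the support.
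\end{proof}

\begin{theorem}\label{thm:rank}
Let $\eta=\eps/(18n)$. If each of $g_0,\dots,g_T$ has $(\eta,\eta\delta)$-rank at most $K$, then the balanced filter with the corresponding surrogates has size $K+1$ and is $(\eps,\delta)$-accurate.
\end{theorem}
\begin{proof}
Expansion copies the coefficient of a string to its children, and sampling is unbiased. Hence $\E\tilde a_\sigma=\E a_\sigma=1$ at all times. Put $R_t=\sum_\sigma(a_\sigma+\tilde a_\sigma)r_\sigma$, summed over the strings at time $t$. Then $\E R_t\le2\eta\delta$. By Markov's inequality, $\sum_tR_t\le2n\eta$ with probability at least $1-\delta$. Assume this event.

Sampling preserves the sum of the surrogates, so
\[
|\hat g_t-\tilde g_t|\le\eta(\hat g_t+\tilde g_t)+R_tg_t .
\]
Let $\zeta_t=\sup_x|\hat g_t/g_t-1|$, which is finite, and let $\zeta_{-1}=0$. Positivity of $\Psi_t$ gives $|\tilde g_t-g_t|\le\zeta_{t-1}g_t$. Therefore
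\[
\zeta_t\le\zeta_{t-1}+\eta(2+\zeta_t+\zeta_{t-1})+R_t .
\]
If $\zeta_{t-1}\le1/3$, this gives first $\zeta_t\le1$ and then $\zeta_t\le\zeta_{t-1}+4\eta+R_t$. By induction, $\zeta_t\le6n\eta=\eps/3$ for all $t\le T$. After normalization the ratio of the beliefs lies between $(3-\eps)/(3+\eps)\ge1-\eps$ and $(3+\eps)/(3-\eps)\le1+\eps$.
\end{proof}

The proof also shows that $\int\hat g_t$ is within a factor $1\pm\eps$ of the likelihood $\int g_t$. We next bound the rank of sums that are close to products, in the following sense:
\begin{equation}\label{eq:form}
f_\sigma(x)=F(x)\exp\Big(\sum_{s=0}^t\ell_{s,\sigma_s}(x)-H(\sigma)\Big).
\end{equation}
Here $F>0$, the \emph{coupling} $H$ does not depend on $x$, and changing the label $\sigma_s$ alone changes $H$ by at most $J_s$. No bound is placed on the functions $\ell_{s,j}$.

\begin{lemma}[Cells]\label{lem:cells}
Suppose that the differences $\ell_{s,j}-\ell_{s,j'}$ in (\ref{eq:form}) lie in a class of index $D$. Let $0<\rho\le1$, $\Lambda\ge1+\ln(nm)$ and $W=m^2\sum_s(J_s+\Lambda+2)$. Then $\mathcal X$ can be partitioned into
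\[
N\le\big(C(W/\rho)\ln(W/\rho)\big)^D
\]
cells. Each cell has a base point $y$, a reference string $\sigma^*$, and a division of the strings into live and dead ones, such that:
\begin{enumerate}
\item[(i)] for live $\sigma$, the function $\lambda_\sigma(x)=\ln\frac{f_\sigma(x)}{f_{\sigma^*}(x)}-\ln\frac{f_\sigma(y)}{f_{\sigma^*}(y)}$ satisfies $|\lambda_\sigma|\le\rho$ on the cell;
\item[(ii)] $\sum_{\sigma\text{ dead}}\sup_{\text{cell}}f_\sigma/g_t\le15\,nm\,e^{-\Lambda}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $W_s=J_s+\Lambda+2$, and let $\psi_{sjj'}$ be $\ell_{s,j}-\ell_{s,j'}$ clipped to $[-W_s,W_s]$. Define the pseudometric
\[
\mathrm{dist}(x,y)=\sum_{s,j,j'}|\psi_{sjj'}(x)-\psi_{sjj'}(y)| .
\]
Suppose that $N$ points are pairwise at distance at least $\rho/2$. Draw a triple $(s,j,j')$ with probability proportional to $W_s$, and a threshold uniformly from $[-W_s,W_s]$. The resulting test separates $x$ from $y$ with probability at least $\mathrm{dist}(x,y)/(2W)$. By a union bound, some $r=\max(D,\lceil8(W/\rho)\ln N\rceil)$ tests separate all pairs, so $N\le(16er/D)^D$. For $u=N^{1/D}$ this gives $u\le C(W/\rho)(1+\ln u)$, and the stated bound on $N$ follows.

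Take as base points a $\rho/2$-separated set that is at distance less than $\rho$ from every point. A maximal separated set will do. Assign each point to a nearest base point.

Fix a cell with base point $y$. Let $\sigma_s^*$ maximize $\ell_{s,j}(y)$ over $j$. Call label $j$ at step $s$ live if $\ell_{s,j}(y)-\ell_{s,\sigma_s^*}(y)\ge-W_s+1$, and dead otherwise. Call a string live if all its labels are live.

On the cell, each clipped difference moves by less than $1$. For a live label, the clipped difference with $\sigma_s^*$ thus stays in $(-W_s,1)$, where clipping has no effect. Hence $|\lambda_\sigma(x)|\le\mathrm{dist}(x,y)$ for live $\sigma$, which proves (i).

For a dead label, $\ell_{s,j}-\ell_{s,\sigma_s^*}<-J_s-\Lambda$ throughout the cell. Replacing it by $\sigma_s^*$ multiplies the term by at least $e^\Lambda$, whatever the other labels are. Replacing all dead labels gives a live string. Each live string arises in this way from at most $\binom nim^i$ strings with $i$ dead labels. Moreover, (i) implies that for live $\tau$ and all $x$ in the cell,
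\[
\frac{f_\tau(x)}{g_t(x)}\le e^2\frac{f_\tau(y)}{\sum_{\tau'\text{ live}}f_{\tau'}(y)} .
\]
The sum in (ii) is therefore at most $e^2((1+me^{-\Lambda})^n-1)\le15\,nm\,e^{-\Lambda}$.
\end{proof}

We now define the surrogates. Choose a degree $k\ge0$. On each cell, put $p_\sigma=0$ if $\sigma$ is dead, and otherwise
\begin{equation}\label{eq:taylor}
p_\sigma(x)=f_{\sigma^*}(x)\,\frac{f_\sigma(y)}{f_{\sigma^*}(y)}\sum_{i=0}^k\frac{\lambda_\sigma(x)^i}{i!}.
\end{equation}
Let $r_\sigma$ be the supremum of $f_\sigma/g_t$ over the cells in which $\sigma$ is dead. By Taylor's theorem and Lemma~\ref{lem:cells}, these surrogates meet the error requirements of Theorem~\ref{thm:rank} as soon as
\begin{equation}\label{eq:need}
\frac{e^2\rho^{k+1}}{(k+1)!}\le\eta\qquad\text{and}\qquad15\,Nnm\,e^{-\Lambda}\le\eta\delta .
\end{equation}
They span a space of dimension at most $N$ if $k=0$. If the $\ell_{s,j}$ are quadratics on $\R^d$, the dimension is at most $N(2k+1)^d$.

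This already characterizes the classes in which multiplication can be sampled.

\begin{theorem}\label{thm:class}
Let $\mathcal F$ be a class of positive integrable functions closed under multiplication. Consider problems with a static state, in which the prior and the observation functions are weighted sums of at most $m$ members of $\mathcal F$. Let $\mathcal R=\{f/f':f,f'\in\mathcal F\}$.
\begin{enumerate}
\item[(a)] If $\mathcal R$ has co-VC-dimension at most $D$, where $D\ge1$, there is an $(\eps,\delta)$-accurate filter of size $(CDm^2T^2L^2/\eps)^D$, with $L=\ln(2DmT/(\eps\delta))$.
\item[(b)] If $\mathcal R$ has infinite co-VC-dimension, then for every $T$ there is a problem with $m=2$ on which an accurate sampling filter must keep all $2^{T+1}$ terms.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Here (\ref{eq:form}) holds with $H=0$. Logarithms and weights only change the thresholds of tests, so the differences have index $D$. Take $k=0$, $\rho=\eta/e^2$ and $\Lambda=C'DL$. Then $\ln N\le CD(L+\ln C')$, so (\ref{eq:need}) holds for a large absolute constant $C'$. Since $W/\rho\le Cm^2n^2\Lambda/\eps$, Theorem~\ref{thm:rank} gives the claim.

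(b) Choose tests $f_s/f_s'\ge c_s$, $0\le s\le T$, that take all joint outcomes, and a point $x_\sigma$ for each outcome. Necessarily $c_s>0$. Lower each $c_s$ slightly, so that no test holds with equality at these points. Use $f_s^q+(c_sf_s')^q$ as the factor at step $s$. As $q\to\infty$, we have $f_\sigma(x_\sigma)/g_T(x_\sigma)\to1$ for each $\sigma$.

Scale an accurate output so that $\hat g_T$ is within a factor $1\pm\eps$ of $g_T$. For large $q$, evaluation at $x_\tau$ gives $a_\tau\le4$ for every $\tau$. If $a_\sigma=0$, then $\hat g_T\le4(g_T-f_\sigma)<(1-\eps)g_T$ at $x_\sigma$, a contradiction.
\end{proof}

The condition must be placed on the ratios. Positive increasing $C^1$ functions on $[0,1]$ have co-VC-dimension one, yet every positive $C^1$ function is a ratio of two of them.

\section{Theoretical Analysis: Gaussians}\label{sec:gauss}

For Gaussians we obtain the exact exponent, a logarithmic dependence on $\eps$, and a bound that includes the transition update. We consider two classes of models with state space $\R^d$.

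\paragraph{Class A: deterministic dynamics.}
The state follows $x_t=\mathbf A_tx_{t-1}+u_t$ with $\mathbf A_t$ invertible. The prior is a sum of at most $m$ Gaussians. Each observation function is a sum of at most $m$ exponentials of concave quadratics. All means, covariances and weights are arbitrary. For this class we set $\Delta=1$.

\paragraph{Class B: linear systems with location-mixture noise.}
Here
\[
x_0=u_0+\mathbf B_0\omega_0,\qquad x_t=\mathbf A_tx_{t-1}+u_t+\mathbf B_t\omega_t,\qquad z_t=\mathbf C_tx_t+\mathbf E_t\omega_t .
\]
The vectors $\omega_t$ are independent, of any dimension, and have laws
\[
\sum_{j\le m}w_{t,j}\,\N(\xi_{t,j},\mathbf I),\qquad|\xi_{t,j}|\le\Delta,\quad\Delta\ge1 .
\]
We require only that $(x_t,z_1,\dots,z_t)$ have a joint density for each $t$. The system may be time-varying, unstable or unobservable, and its process noise may be degenerate. Independent process and observation noises are covered by stacking them in $\omega_t$.

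\begin{theorem}\label{thm:main}
For every model in Class A or Class B and every observation sequence, the balanced filter is $(\eps,\delta)$-accurate with size
\[
K\le\big(C\,d\,m^2\Delta^2\,T\,L^3\big)^d,\qquad L=\ln\frac{2dm\Delta T}{\eps\delta}.
\]
\end{theorem}

\subsection{The Transition Update}

Integrating out earlier states couples every pair of labels, and the coupling need not decay with the time between them. It does, however, pass through a state of dimension $d$. This alone bounds its total strength.

\begin{lemma}\label{lem:coupling}
In Class B the terms have the form (\ref{eq:form}), with affine $\ell_{s,j}$ and
\[
\sum_sJ_s\le2\Delta^2n\big(1+\sqrt d\,\lceil\log_2n\rceil\big).
\]
\end{lemma}
\begin{proof}
Stack $\omega=(\omega_0,\dots,\omega_t)$ and write $(x_t,z_{1:t})=\mathbf G\omega+b$. The matrix $\mathbf G$ is surjective. Let $\mathbf G^+$ be its pseudoinverse, and let $\Pi=\mathbf G^+\mathbf G$ be the orthogonal projector onto its row space. The vector $\bar\omega(x)=\mathbf G^+((x,z_{1:t})-b)$ is affine in $x$ and lies in the range of $\Pi$.

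Given $\sigma$, the noise $\omega$ has law $\N(\xi_\sigma,\mathbf I)$, where $\xi_\sigma=(\xi_{s,\sigma_s})_s$. Thus, up to a common constant,
\[
f_\sigma(x)=\Big(\prod_sw_{s,\sigma_s}\Big)\exp\big(-\tfrac12|\bar\omega(x)-\Pi\xi_\sigma|^2\big).
\]
Expanding the square gives (\ref{eq:form}) with
\begin{equation}\label{eq:H}
\ell_{s,j}(x)=\ln w_{s,j}+\langle\bar\omega_s(x),\xi_{s,j}\rangle,\qquad H(\sigma)=\tfrac12\xi_\sigma^\top\Pi\xi_\sigma .
\end{equation}
Split $\Pi$ into blocks $\Pi_{sr}$ by time. Since
\[
H(\sigma')-H(\sigma)=\tfrac12(\xi_{\sigma'}-\xi_\sigma)^\top\Pi(\xi_{\sigma'}+\xi_\sigma),
\]
we may take $J_s=2\Delta^2\sum_r\|\Pi_{sr}\|$.

We claim that for $s<t$ the submatrix $\Pi_{\le s,>s}$ has rank at most $d$. To see this, drive the same system with standard Gaussian noise. Then $\mathbf I-\Pi$ is the covariance of $\omega$ given $(x_t,z_{1:t})$. If we also condition on $x_s$, the vectors $\omega_{\le s}$ and $\omega_{>s}$ become independent. By the law of total covariance, $-\Pi_{\le s,>s}$ is the cross-covariance of their two conditional means. For given $(x_t,z_{1:t})$, both means are affine in $x_s\in\R^d$. This proves the claim.

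As $\|\Pi\|\le1$, that submatrix has Frobenius norm at most $\sqrt d$. For adjacent time intervals $I'$ and $I''$, Cauchy--Schwarz now gives
\[
2\sum_{s\in I',\,r\in I''}\|\Pi_{sr}\|\le2\sqrt{d\,|I'||I''|}\le\sqrt d\,(|I'|+|I''|).
\]
Halve $\{0,\dots,t\}$ recursively. Each pair $s\ne r$ is separated exactly once. Each of the at most $\lceil\log_2n\rceil$ levels contributes at most $n\sqrt d$ to $\sum_{s,r}\|\Pi_{sr}\|$, and the diagonal contributes at most $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Class A, each earlier state is an affine function of $x_t$. So (\ref{eq:form}) holds with quadratic $\ell_{s,j}$ and $H=0$. In Class B we use Lemma~\ref{lem:coupling}. In both cases the differences have index $d$, and $\sum_sJ_s\le C\Delta^2ndL$.

Apply Lemma~\ref{lem:cells} with $\rho=1$ and $\Lambda=C'dL$, and take $k=\lceil C'L\rceil$. Then $W\le Cm^2\Delta^2n\Lambda$ and $\ln N\le Cd(L+\ln C')$. Both conditions in (\ref{eq:need}) hold for a large absolute constant $C'$. The rank is at most
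\[
N(2k+1)^d\le(Cdm^2\Delta^2TL^2)^d(CL)^d,
\]
and Theorem~\ref{thm:rank} applies.
\end{proof}

For fixed $d$, each step takes time polynomial in the bound on $K$ and in the matrix sizes, in exact real arithmetic. To find the base points, divide each interval $[-W_s,W_s]$ by thresholds at spacing at most $1/(2nm^2)$. Compute one point for each sign pattern of the resulting quadratics, which takes polynomial time in fixed dimension (Basu, Pollack and Roy, 2006). Points with the same pattern are within distance $1/2$. So a maximal $1/2$-separated subset of this list is a valid set of base points. The filter never needs the cells themselves. It stores the label string of each term and preserves, for each base point, the polynomial coefficients in (\ref{eq:taylor}).

\subsection{A Matching Lower Bound}

Our Gaussian lower bounds allow arbitrary means and covariances, so they also apply to filters that merge or refit terms. They rest on one lemma.

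\begin{lemma}\label{lem:pieces}
Let $V_1,V_2,\dots$ be finitely many affine functions on $\R^d$, of which $N$ are each the strict maximum at some point. Suppose that, uniformly in $\theta$,
\[
\ln g^{(\beta)}(\beta\theta)=q_\beta(\theta)+\tau_\beta\max_iV_i(\theta)+O(1),
\]
where $q_\beta$ is quadratic and $\tau_\beta\to\infty$ as $\beta\to\infty$. Then for each $c\ge1$ and all large $\beta$, every Gaussian sum between $g^{(\beta)}/c$ and $c\,g^{(\beta)}$ has at least $N$ terms.
\end{lemma}
\begin{proof}
Suppose that fewer than $N$ terms suffice along a sequence $\beta\to\infty$. At $x=\beta\theta$, write these terms as $\exp(q_\beta+\tau_\beta Q_j)$, with quadratics $Q_j$ depending on $\beta$. A sum is within a factor $N$ of its largest term, so $\max_jQ_j-\max_iV_i\to0$ uniformly.

For each of the $N$ indices $i$, fix a ball on which $V_i$ is the maximum. Some $Q_{j(i)}$ is the largest on at least a $1/N$ fraction of this ball, and there $Q_{j(i)}-V_i=o(1)$. By compactness, the part of the ball where $|Q|\le s$ has volume tending to zero with $s$, uniformly over quadratics $Q$ of unit coefficient norm. Hence the coefficients of $Q_{j(i)}-V_i$ tend to zero. These $V_i$ are distinct, so the $N$ indices $j(i)$ are eventually distinct, a contradiction.
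\end{proof}

\begin{theorem}\label{thm:lower}
For each $d$ there is a model in both Class A and Class B, with $m=2$ and $\Delta=1$, that has the following property. For every $T$ and $c\ge1$, some observation sequence forces every Gaussian sum within a factor $c$ of $bel_T$ to have at least $(T/d)^d$ terms.
\end{theorem}
\begin{proof}
Let the state be static with prior $\N(0,\mathbf I)$. Observe its coordinates in turn, with noise $\frac12\N(-1,1)+\frac12\N(1,1)$. Let the $j$th reading of each coordinate be $\beta j$. For coordinate $i$, this reading has observation function proportional to $e^{-(x_i-\beta j)^2/2}\cosh(x_i-\beta j)$. Therefore
\[
\ln g_T(\beta\theta)=q_\beta(\theta)+\beta\sum_{i,j}|\theta_i-j|+O(1).
\]
The sum has at least $(\lfloor T/d\rfloor+1)^d$ affine pieces. Apply Lemma~\ref{lem:pieces}.
\end{proof}

\subsection{Markov Labels}\label{sec:markov}

In switching models the labels are hidden modes that persist in time. We now let $\sigma_0,\sigma_1,\dots$ in Class B be any Markov chain on $m$ states, possibly time-inhomogeneous.

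If all transition probabilities are at least $p>0$, we can move their logarithms into $H$. This adds $2\ln(1/p)$ to each $J_s$. Theorem~\ref{thm:main} then holds with $\Delta^2+\ln(1/p)$ in place of $\Delta^2$. Without such a bound, the exponent itself changes.

\begin{theorem}\label{thm:markov}
Consider Class B with Markov labels, and let $L$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] For every model and observation sequence, there is an $(\eps,\delta)$-accurate filter of size $(2T)^{Cd\ln(2m)}(\Delta L)^{2d}$.
\item[(b)] Let $h=\lfloor\log_3(T/(2d))\rfloor$ and suppose $1\le h\le m$. For each $c\ge1$ there is an instance with $\Delta=1$ on which every Gaussian sum within a factor $c$ of $bel_T$ has at least $\lfloor m/h\rfloor^{hd}$ terms. This is $T^{\Omega(d\ln m)}$ when $m\ge\ln^2T$ and $T\ge(6d)^2$.
\end{enumerate}
\end{theorem}

We use a standard consequence of Helly's theorem. The \emph{overlay} of several partitions is their common refinement.

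\begin{lemma}\label{lem:overlay}
Take $2d$ finite partitions of $\R^d$ into convex sets. If the overlay of any $d$ of them has at most $U$ cells, then the overlay of all of them has at most $4^dU$ cells.
\end{lemma}
\begin{proof}
Choose a point in each cell of the full overlay. Shrink each set of each partition to the convex hull of the chosen points in it. Every cell now gives a nonempty intersection of $2d$ polytopes, and different cells give disjoint intersections.

Let $y$ be the lexicographic minimum of one such intersection. Apply Helly's theorem to its polytopes and the convex set of points that precede $y$. It shows that $y$ is already the lexicographic minimum of the intersection of some $d$ of the polytopes. Thus $y$ is determined by a choice of $d$ partitions and one cell of their overlay. There are at most $\binom{2d}{d}U$ such choices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}(a)]
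As in (\ref{eq:H}), we have $f_\sigma=F\exp(V_\sigma-H(\sigma))$ with $0\le H\le\Delta^2n/2$. Here $V_\sigma(x)$ is the weight of the path $\sigma$ in a layered graph of width $m$, with edge weights affine in $x$. The weights include the logarithms of the transition probabilities, and impossible transitions are omitted. Add a source and a sink, so that paths have $t+2$ edges. Halving the layers of edges recursively gives a binary tree of intervals. It has $t+1\le n$ internal nodes and height $\lceil\log_2(t+2)\rceil$.

For an interval $I$ and connected end vertices $u,v$, let $b_I(u,v)$ be the largest weight of a path between them. We build a convex partition $\mathcal P_I$ on whose cells each $b_I(u,v)$ is attained by a fixed path. At a leaf the partition is trivial. If $I$ has halves $I'$ and $I''$, then
\[
b_I(u,v)=\max_w\big(b_{I'}(u,w)+b_{I''}(w,v)\big).
\]
On each cell of the overlay of $\mathcal P_{I'}$ and $\mathcal P_{I''}$, the candidates are affine. We obtain $\mathcal P_I$ by splitting each such cell according to their at most $m^4$ comparisons.

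Let $U_i$ be the largest number of cells in an overlay of $d$ of these partitions, taken from nodes of height at most $i$, with repetition allowed. By Lemma~\ref{lem:overlay}, the overlay of their children has at most $4^dU_{i-1}$ cells. Each is split by at most $dm^4$ affine tests into at most $(Cm^4)^d$ parts. Hence $U_i\le(Cm^4)^{di}$, and the root partition has at most $(2T)^{Cd\ln(2m)}$ cells.

Fix a root cell, and let $\sigma^*$ be its heaviest path. On this cell the functions
\[
\mathrm{gap}_I(u,w,v)=b_I(u,v)-b_{I'}(u,w)-b_{I''}(w,v)
\]
are affine and nonnegative, and there are at most $nm^3$ of them. By telescoping, $V_{\sigma^*}-V_\sigma$ is the sum, over internal nodes $I$, of the gaps at the vertices visited by $\sigma$.

Set $\Lambda=\lceil n(\Delta^2+\ln m)+\ln(1/(\eta\delta))\rceil$. Split the root cell by all tests $\mathrm{gap}\ge i/n$ with $1\le i\le n\Lambda$. This gives at most $(Cn^2m^3\Lambda)^d$ final cells. In a final cell, choose any base point, and call $\sigma$ live if all its gaps are below $\Lambda$.

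For a live string, each gap varies by at most $1/n$, so $|\lambda_\sigma|\le1$. For a dead string, $f_\sigma/g_t\le e^{\Delta^2n/2-\Lambda}\le\eta\delta\,m^{-n}$. Use the surrogates (\ref{eq:taylor}) with $k=\lceil CL\rceil$ and $r_\sigma=\eta\delta\,m^{-n}$. They add a factor $(CL)^d$ to the count. Since $\Lambda\le Cn\Delta^2L$, Theorem~\ref{thm:rank} gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}(b)]
Let $b=\lfloor m/h\rfloor$, and consider the $b^h$ test points $\theta=(j+\frac12)/b^h$, $0\le j<b^h$. Define their digits and remainders by
\[
\phi_0=\theta,\qquad j_i=\lfloor b\phi_{i-1}\rfloor,\qquad\phi_i=b\phi_{i-1}-j_i\in(0,1)\qquad(1\le i\le h).
\]
For each $0\le i\le h$, real $\mu$, integer $R\ge0$ and margin $M>0$, we construct a layered graph $G_i(\mu)$. It has $2\cdot3^i-1$ layers of edges, with weights affine in $\theta$. Its vertices in each layer are integers in $[0,R+i(b-1)]$. At every test point and for every start $r\in\{0,\dots,R\}$, the heaviest path from $r$ to the last layer will have these properties:
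\begin{itemize}
\item it beats every other path from $r$ by at least $M$;
\item it ends at $r$, and it determines $j_1,\dots,j_i$;
\item its weight is $\mu r\phi_i$ plus a quantity independent of $r$.
\end{itemize}

The graph $G_0(\mu)$ has only the edges $r\to r$, of weight $\mu r\theta$. For $i\ge1$, take a large number $A$ and concatenate five parts:
\begin{enumerate}
\item $G_{i-1}(\mu b-A)$;
\item edges $r\to r+j$, $0\le j<b$, of weight $-\mu rj-Aj(j+1)/(2b)$;
\item $G_{i-1}(2A)$;
\item edges $r\to r-j'$, $0\le j'<b$, of weight $-Aj'(j'+1)/(2b)$;
\item $G_{i-1}(-A)$.
\end{enumerate}
At the junctions, delete all vertices outside $[0,R+b-1]$. Build the three subgraphs for this range of starts, with a margin $M'$.

A path from $r$ that is heaviest inside each subgraph has weight
\[
\mu r(b\phi_{i-1}-j)+A\chi(j)+A\chi(j'),\qquad\chi(j)=j\phi_{i-1}-\frac{j(j+1)}{2b},
\]
plus a common quantity. Since $\chi(j)-\chi(j-1)=\phi_{i-1}-j/b$, the function $\chi$ has its unique maximum at $j_i$. For large $A$, the choice $j=j'=j_i$ beats the other such paths by $M$. Any remaining path loses at least $M'$ in some subgraph. What it can gain elsewhere is bounded in terms of $A$, $\mu$, $R$ and $b$ alone. A large $M'$ therefore completes the induction.

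Now take $G_h(0)$ with $R=0$, followed by edges of weight zero back to vertex $0$. Concatenate $d$ copies, using $\theta_i$ in the $i$th copy, and pad to $T$ steps. The width is at most $m$, and $b^{hd}$ different paths are each strictly heaviest at some $\theta\in\R^d$. At step $s$, an edge $r'\to r$ has weight of the form $\alpha_s(r)\theta_{i(s)}+c_s(r',r)$.

It remains to realize this graph as a model. Let the state be static with prior $\N(0,\mathbf I)$. At step $s$, observe coordinate $i(s)$ with noise $\N(\xi_{s,\sigma_s},1)$. Here $\xi_{s,r}=-\alpha_s(r)/\alpha$, and $\alpha>0$ bounds all $|\alpha_s(r)|$. Put $\tau_\beta=\beta/\alpha$, and give each path a probability proportional to
\[
\exp\sum_s\big(\tau_\beta c_s(\sigma_{s-1},\sigma_s)+\xi_{s,\sigma_s}^2/2\big).
\]
This is the law of a Markov chain. When all observations are zero, $g_T(\beta\theta)$ is one Gaussian factor times $\sum_\sigma e^{\tau_\beta V_\sigma(\theta)}$, where $V_\sigma$ is the path weight. Lemma~\ref{lem:pieces} gives $b^{hd}$ terms. Under the last conditions of the statement, $h\ge\frac12\log_3T$ and $b\ge\lfloor\sqrt m\rfloor$.
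\end{proof}

\section{Application to Robot Localization}\label{sec:loc}

In the localization model of Su et al.\ (2020), the pose lies in $\R^3$ and moves by $x_t=x_{t-1}+u_t+\N(0,\mathbf\Sigma_c)$. Each image supplies a Gaussian sum as its observation function. Suppose that the terms of each sum share a covariance, so that it reads $\sum_jw_{t,j}\N(x;\mu_{t,j},\mathbf\Sigma_t)$. Suppose also that its means are within Mahalanobis distance $\Delta$ of one another, and that the prior has the same form.

Such a sum is the likelihood of the reading $z_t=\mu_{t,1}$ under additive noise with means $\mu_{t,1}-\mu_{t,j}$. The model is thus in Class B. By Theorem~\ref{thm:main}, $(Cm^2\Delta^2TL^3)^3$ Gaussians give relative error $\eps$ at every pose, for any odometry and any such sequence of images. Poses that earlier images made extremely unlikely are included.

The observation model in that paper lets the covariances differ within a sum. For general Gaussian transitions, this changes the answer sharply from dimension two onward.

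\begin{theorem}\label{thm:unequal}
Consider models with linear transitions and nondegenerate Gaussian process noise, whose prior and observation functions are as in Class A.
\begin{enumerate}
\item[(a)] There is a time-invariant model with $d=m=2$ such that, for every $T$ and $c\ge1$, some observation sequence forces every Gaussian sum within a factor $c$ of $bel_T$ to have at least $2^T$ terms.
\item[(b)] If $d=1$, then $bel_T$ is always within a factor $1\pm\eps$ of a sum of at most $Cm^2T\ln(2mT)/\eps^2$ Gaussians.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Write $x_t=(a_t,b_t)$, with $x_0\sim\N(0,\mathbf I)$. Let $a_t$ be a fresh standard Gaussian, and set
\[
b_t=\tfrac12b_{t-1}+a_{t-1}+\N(0,1),\qquad z_t=(a_t,a_t)+v_t,
\]
where $v_t\sim\frac12\N(0,\mathrm{diag}(1,2))+\frac12\N(0,\mathrm{diag}(2,1))$. Let $z_t=(\beta,-\beta)$ for all $t$. Given the data, $a_1,\dots,a_T$ are independent with law $\frac12\N(\beta/5,2/5)+\frac12\N(-\beta/5,2/5)$.

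So $bel_T$ is the average of $2^T$ Gaussians with a common covariance $\mathbf\Sigma$ that does not depend on $\beta$. Their means are $\beta\mu_\sigma$, where
\[
\mu_\sigma=\frac15\Big(\sigma_T,\ \sum_{s=1}^{T-1}2^{s+1-T}\sigma_s\Big),\qquad\sigma\in\{-1,1\}^T .
\]
These points are distinct. Hence $V_\sigma(\theta)=\mu_\sigma^\top\mathbf\Sigma^{-1}(\theta-\mu_\sigma/2)$ is the strict maximum at $\theta=\mu_\sigma$. Apply Lemma~\ref{lem:pieces} with $\tau_\beta=\beta^2$.

(b) We use the sensitivity sampling theorem (Feldman, Schmidt and Sohler, 2020). Suppose that $\sum_\sigma\sup_xf_\sigma/g\le S$. Suppose also that, for any positive numbers $c_\sigma$, the sets $\{\sigma:c_\sigma f_\sigma(x)\ge y\}$, indexed by $(x,y)$, have VC-dimension at most $v$. Then some reweighted subsum with at most $CS(1+v\ln S)/\eps^2$ terms is within a factor $1\pm\eps$ of $g$. In our case each set is given by a linear inequality in the three coefficients of $\ln(c_\sigma f_\sigma)$, so $v\le4$. It remains to bound $S$.

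The ratio $f_\sigma(x)/g_T(x)$ is the posterior probability of $\sigma$ given $x_T=x$. We sample from these laws for all $x$ at once. Given $x_s$, the previous state has density proportional to
\[
bel_{s-1}(x')\exp\big(-(x_s-A_sx'-u_s)^2/(2q_s)\big),
\]
where $q_s$ is the process noise variance. This family has a monotone likelihood ratio in $x_s$. Sample backward by inverse distribution functions, using the same uniform variables for every $x$. Then each $x_s$ is a monotone function of $x$.

Given the states, the labels are independent. Label $j$ at step $s$ has probability proportional to $e^{\ell_{s,j}(x_s)}$, the $j$th term of the prior or observation function. Realize it as the first maximizer of $\ell_{s,j}(x_s)+\gamma_{s,j}$, with independent standard Gumbel variables $\gamma_{s,j}$ shared by all $x$.

The roots of the pairwise differences of these quadratics divide the line into at most $2m^2$ intervals and points, on each of which the label is constant. By monotonicity, the random string $\sigma(x)$ takes at most $2m^2n$ values as $x$ varies. Therefore
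\[
\sum_\sigma\sup_x\Pr(\sigma(x)=\sigma)\le\E\,\#\{\sigma(x):x\in\R\}\le2m^2n.\qedhere
\]
\end{proof}

In part (a), the eigenvalues of $\mathbf\Sigma$ lie between $2/5$ and $3$. The ratio of peak to integral is thus bounded for every term and every belief, and the co-VC-dimension is constant. Applied to this model, Theorem 2 of Su et al.\ (2020) would give $O(T^2\log T)$ terms at fixed $\eps$ and $\delta$. That statement therefore needs a further hypothesis on unbounded state spaces.

\section{Conclusions and Future Work}

We have determined the cost of pointwise multiplicative filtering in several general settings. Multiplication can be sampled with polynomial size exactly when the ratios of the base functions have finite co-VC-dimension. For Gaussians the exponent is the state dimension, and it is unchanged by arbitrary linear dynamics with location-mixture noise. Markov labels can multiply it by $\log m$. Unequal covariances together with process noise can force exponential size.

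Some gaps remain. We have not optimized the logarithmic factors in Theorem~\ref{thm:main} or its dependence on $m$ and $\Delta$. For a fixed number of non-mixing modes, we know only that the exponent lies between $d$ and $O(d\log m)$. The transition in Theorem~\ref{thm:unequal}(a) is not a random walk, so the random-walk case with unequal covariances is open for $d\ge2$. Finally, our guarantee is for data fixed in advance. A deterministic filter of the same size would extend it to controls that depend on the filter's output.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

S.~Basu, R.~Pollack and M.-F.~Roy (2006). \emph{Algorithms in Real Algebraic Geometry}. Springer.

P.~Carstensen (1983). \emph{The Complexity of Some Problems in Parametric Linear and Combinatorial Programming}. PhD thesis, University of Michigan.

R.~Chen and J.~S.~Liu (2000). Mixture Kalman filters. \emph{J.\ R.\ Stat.\ Soc.\ B}.

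N.~Chopin, P.~Del Moral and S.~Rubenthaler (2011). Stability of Feynman--Kac formulae with path-dependent potentials. \emph{Stochastic Process.\ Appl.}

J.-C.~Deville and Y.~Till\'e (2004). Efficient balanced sampling: the cube method. \emph{Biometrika}.

M.~Drmota, P.~Jacquet, C.~Wu and W.~Szpankowski (2024). Minimax regret with unbounded weights. \emph{ISIT}.

R.~M.~Dudley (1978). Central limit theorems for empirical measures. \emph{Ann.\ Probab.}

D.~Feldman, M.~Schmidt and C.~Sohler (2020). Turning big data into tiny data. \emph{SIAM J.\ Comput.}

P.~Goldberg and M.~Jerrum (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}.

D.~Gusfield (1980). \emph{Sensitivity Analysis for Combinatorial Optimization}. PhD thesis, UC Berkeley.

M.~Langberg and L.~Schulman (2010). Universal $\eps$-approximators for integrals. \emph{SODA}.

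W.~Lee and T.~Lyons (2016). The adaptive patched cubature filter and its implementation. \emph{Commun.\ Math.\ Sci.}

U.~Lerner and R.~Parr (2001). Inference in hybrid networks: theoretical limits and practical algorithms. \emph{UAI}.

C.~Litterer and T.~Lyons (2012). High order recombination and an application to cubature on Wiener space. \emph{Ann.\ Appl.\ Probab.}

Y.~Ma, Y.~Wu and P.~Yang (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

K.~Mulmuley and P.~Shah (2001). A lower bound for the shortest path problem. \emph{J.\ Comput.\ Syst.\ Sci.}

A.~Runnalls (2007). Kullback--Leibler approach to Gaussian mixture reduction. \emph{IEEE Trans.\ Aerosp.\ Electron.\ Syst.}

H.~Sorenson and D.~Alspach (1971). Recursive Bayesian estimation using Gaussian sums. \emph{Automatica}.

X.~Su, W.~S.~Lee and Z.~Zhang (2020). Multiplicative Gaussian particle filter. \emph{AISTATS}. arXiv:2003.00218.

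K.~Tsampourakis and V.~Elvira (2026). A Gaussian sum filter for unifying Gaussian and particle filters. arXiv:2605.21698.

A.~Wrigley, W.~S.~Lee and N.~Ye (2017). Tensor belief propagation. \emph{ICML}.

\endgroup
\end{document}
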